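# Passes and Memory in the Normalization of Empirical Risk Minimization with $f$-Divergence Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of computing the normalization function of empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is characterized in terms of passes over the models and bits of memory. The density of the solution is assumed to be bounded above and below. For the reverse relative entropy and the Hellinger, Jensen–Shannon and Jeffreys divergences, the least memory that yields $b$ bits of the normalization factor in $r$ passes is $\Theta(b^{1+1/(2^r-1)})$, uniformly in $r$. With memory of the order used by bisection, accuracy $\epsilon$ therefore takes exactly $\log_2\log_2\log_2(1/\epsilon)+O(1)$ passes. The same law holds for every $f$ with an algebraic second derivative, unless $\dot f^{-1}$ is an exponential polynomial. Among all analytic $f$, these exceptions are the only ones for which a bounded number of passes suffices with such memory.

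## I. Introduction

The solution to empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is explicit up to one scalar, the normalization factor [1]–[3]. Daunas, Esnaola and Perlaza [4] identify this scalar as the solution to the dual problem. They compute it by bisection, with the aim of reducing the number of expectations taken with respect to the reference measure; see also [5]. Each expectation is a pass over all the models, and bisection obtains $b$ bits in $O(b)$ passes with $O(b)$ bits of memory.

For the relative entropy a single pass suffices, which is the basis of the online softmax [6]. For power divergences, the number of passes has been reduced by Halley's method [7] and by an initial histogram [8]. Near a regular root, superlinear iterations of a fixed order take $O(\log b)$ passes.

These works do not determine how many passes are necessary, or which regularizers share the one-pass property of the relative entropy. Trade-offs between passes and memory are known for selection and low-dimensional linear programming [9]–[11], and communication bounds are known for general convex functions [12]. The hard instances for these trade-offs carry independent information at many possible locations of the answer. Here the equation is a sum of translates of one prescribed analytic function, so its values at different locations are strongly dependent.

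This paper determines the trade-off up to a constant factor for all the usual smooth divergences. With $O(b)$ bits of memory, the optimal number of passes is $\log_2\log_2 b+O(1)$, exponentially fewer than for Newton's or Halley's method. The analytic regularizers that avoid an unbounded number of passes are also characterized.

Several ingredients come from earlier work. The algorithm combines iterations of high order [13], polynomial summaries of data [14], and randomized counting [15]. Its one-pass memory $b^2$ is the metric entropy of analytic functions [16]. The lower bound orders the input as in pass elimination [10] and resamples executions as in the forking lemma [17]. The exponent $1+1/(2^r-1)$ also occurs, with the number of vertices in place of $b$, for maximal independent sets in graph streams [18].

## II. Preliminaries

The symbol $\log$ denotes the logarithm in base two. For a convex function $f$ with $f(1)=0$ and probability measures $P\ll Q$, the $f$-divergence is $\mathsf D_f(P\|Q)=\int f(\frac{dP}{dQ})\,dQ$. The derivative of $f$ is $\dot f$, and

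$$\phi\triangleq\dot f^{-1},\qquad \psi\triangleq\dot\phi$$

are defined on the interval $\mathcal J\triangleq\dot f((0,\infty))$. The results depend on two properties of $\phi$.

**Definition 1 (Exponential polynomial).** An exponential polynomial is a finite sum $\sum_l p_l(t)e^{s_lt}$, with complex polynomials $p_l$ and complex numbers $s_l$.

**Definition 2 (Power singularity).** The function $\phi$ has a power singularity at $t_0\in\mathbb C$ if, for some $R>0$, it continues analytically along a path from $0$ to $t_0+R$, and the continuation is a finite sum

$$\phi(t_0+z)=\sum_l z^{\gamma_l}g_l(z). \tag{1}$$

Here the powers are principal, the $\gamma_l$ are real and distinct modulo one, and the $g_l$ are holomorphic for $|z|<3R$. Moreover, $\gamma_1\notin\{0,1,2,\dots\}$ and $g_1(0)\neq0$.

Poles and algebraic branch points are power singularities. Differentiating (1) shows that if $\phi$ has one, then so does $\psi$.

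## III. The Learning Problem

Let $\mathsf L_{\mathbf z}(\theta)\in[0,1]$ be the empirical risk of a model $\theta$ on a dataset $\mathbf z$. Given a reference measure $Q$ and a regularization factor $\lambda>0$, the ERM-$f$DR problem is

$$\min_{P\ll Q}\ \int \mathsf L_{\mathbf z}\,dP+\lambda\,\mathsf D_f(P\|Q).$$

The measure $Q$ is supported on models $\theta_1,\dots,\theta_M$, with $M$ finite but arbitrary. An *instance* is the list of pairs $(q_m,L_m)=(Q(\{\theta_m\}),\mathsf L_{\mathbf z}(\theta_m))$. Every list of risks occurs: take the coordinate vectors as linear models, the absolute loss, and one data point with pattern $(L_1,\dots,L_M)$ and label zero.

**Definition 3 (Normalization function [3], [4]).** The value $N_{Q,\mathbf z}(\lambda)$ is the real $\beta$ for which $\sum_m q_m\phi(-(\beta+L_m)/\lambda)=1$.

When this value exists, the problem has a unique solution $P$ [3, Theorem 1], given by

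$$\frac{dP}{dQ}(\theta_m)=\phi\Big(-\frac{N_{Q,\mathbf z}(\lambda)+L_m}{\lambda}\Big). \tag{2}$$

The function $f$ and the reals $\lambda>0$ and $\kappa>1$ are fixed. Unless stated otherwise, constants depend only on them. Two assumptions are in force throughout.

- $(a)$ The function $f$ is real analytic on $(0,\infty)$, with $\ddot f>0$ and $\dot f(1)=0$.
- $(b)$ The value $N_{Q,\mathbf z}(\lambda)$ exists, and the density (2) takes values in $[1/\kappa,\kappa]$.

The condition $\dot f(1)=0$ only shifts $N_{Q,\mathbf z}(\lambda)$ by a known constant. Assumption $(b)$ is a quantitative form of the positivity assumption in [4]. If $[-1/\lambda,1/\lambda]\subset\mathcal J$, it holds for every instance once $\kappa$ is large enough.

**Definition 4 (Memory requirement).** An $r$-pass algorithm with $S$ bits of memory reads the list $r$ times in the given order and keeps a state in $\{0,1\}^S$. Each new state is a Borel function of the old state, the current pair, its position, the pass number, $M$, and a random seed. The output is a function of the final state and the seed. The quantity $S_f(r,b)$ is the least $S$ for which some such algorithm, on every instance satisfying $(b)$, returns $N_{Q,\mathbf z}(\lambda)$ within $2^{-b}$ with probability at least $2/3$.

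Only the memory carried from one model to the next is counted.

It is convenient to set $u_m=(\frac12-L_m)/\lambda$ and

$$F(x)=\sum_m q_m\phi(x+u_m).$$

Then $N_{Q,\mathbf z}(\lambda)=-\frac12-\lambda x^\star$, where the *root* $x^\star$ solves $F(x^\star)=1$. The roots of two lists $u$ and $\tilde u$ with the same weights satisfy

$$|x^\star-\tilde x^\star|\le\max_m|u_m-\tilde u_m|. \tag{3}$$

Otherwise, every argument of $\phi$ in one equation would exceed its counterpart in the other. In particular, $|x^\star|\le\max_m|u_m|\le1/(2\lambda)$.

Let $\mathcal T=[\dot f(1/\kappa),\dot f(\kappa)]$. Fix $\rho\in(0,1]$, $B\ge1$ and $\mu>0$ with the following properties:

- $\lambda\rho\le1/2$ and $[-2\rho,2\rho]\subset\mathcal T$;
- $\phi$ is holomorphic, with $|\phi|\le B$, on the complex $4\rho$-neighborhood of $\mathcal T$;
- the real points of this neighborhood lie in $\mathcal J$, and $\psi\ge\mu$ at those points.

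By the intermediate value theorem, every list with $\max_m|u_m|\le\rho$ is an instance satisfying $(b)$.

Finally, consider a single model whose risk $L$ is uniform on $[0,1]$, so that $N_{Q,\mathbf z}(\lambda)=-L$. For a fixed seed there are at most $2^S$ outputs. Hence $2^S2^{1-b}\ge2/3$, and

$$S_f(r,b)\ge b-2. \tag{4}$$

## IV. Computation of the Normalization Function

The following theorem bounds the memory independently of the number of models.

**Theorem 1.** *There is a constant $C$ such that, for all sufficiently large $b$ and all $r\ge1$,*

$$S_f(r,b)\le C\,b^{1+1/(2^r-1)}.$$

*If $\phi$ is an exponential polynomial, then $S_f(1,b)\le Cb$.*

The dependence on $M$ is removed by randomized rounding.

**Lemma 1.** *Let reals $d_1,\dots,d_M$ with $\sum_m|d_m|\le B$ be read once, and let $n\ge1$. An accumulator with $O(n)$ bits returns their sum within $2^{-n}$ with probability at least $1-2^{-n}$.*

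*Proof:* Let $\Delta=2^{-3n-1}/B$. Round each $d_m$, independently and without bias, to one of the two adjacent multiples of $\Delta$, and add the rounded values. The $m$-th rounding has variance at most $\Delta|d_m|$. By Chebyshev's inequality, the total error exceeds $2^{-n}$ with probability at most $2^{-n-1}$.

The absolute values of the rounded terms have expected sum at most $B$. By Markov's inequality, all partial sums lie in $[-2^{n+1}B,2^{n+1}B]$, except with probability $2^{-n-1}$. This interval contains $2^{O(n)}$ multiples of $\Delta$. ∎

*Proof of Theorem 1:* For $r=\lceil\log\log b\rceil$, the factor $b^{1/(2^r-1)}$ is at most $4$. Since extra passes can be ignored, assume that $r\le\lceil\log\log b\rceil$. Set

$$T=b^{2^r/(2^r-1)},\qquad b_j=T^{1-2^{-j}},\qquad \varrho_j=\rho\,2^{-b_j}.$$

Thus $b_0=1$, $b_r=b$, and $b_j^2/b_{j-1}=T$. Set also

$$n_j=\Big\lceil b_j+\log\frac{16B}{\mu\rho}\Big\rceil,\qquad k_j=\lceil n_j/b_{j-1}\rceil .$$

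Call a real $c$ *safe* if every $c+u_m$ is within distance $\rho$ of $\mathcal T$. Safety is checked with one bit during a pass. By $(b)$, every $c$ with $|c-x^\star|\le\rho$ is safe. For a safe $c$ and $|x-c|\le\rho$,

$$F(x)=\sum_{k\ge0}Z_k(c)\Big(\frac{x-c}{2\rho}\Big)^k,\qquad Z_k(c)=\sum_m q_m\frac{(2\rho)^k\phi^{(k)}(c+u_m)}{k!}, \tag{5}$$

and

$$|F(x)-1|\ge\mu|x-x^\star|. \tag{6}$$

By Cauchy's estimate, the $m$-th term of $Z_k(c)$ has modulus at most $q_mB$, so Lemma 1 applies. In pass $j$, let $\widehat F_c$ denote the first $k_j$ terms of (5), with estimated coefficients.

> **Algorithm 1: Computation of $N_{Q,\mathbf z}(\lambda)$ with decreasing order**
>
> *Initialization:* Let $\mathcal C$ be a fixed finite $\varrho_0$-net of $[-1/(2\lambda),1/(2\lambda)]$.
>
> *For $j=1,\dots,r$:*
> 1. Read the list. For each $c\in\mathcal C$, check safety and estimate $Z_0(c),\dots,Z_{k_j-1}(c)$ by Lemma 1 with $n=n_j$.
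> 2. Find a safe $c\in\mathcal C$ and an $x$ with $|x-c|\le\varrho_{j-1}$ and $|\widehat F_c(x)-1|\le4B2^{-n_j}$.
> 3. Let $c_j$ be the multiple of $\varrho_j$ nearest to $x$, and set $\mathcal C=\{c_j\}$.
>
> *Return* $-\frac12-\lambda c_r$.

Since $k_j\le n_j$ and $b_j\ge\sqrt b$ for $j\ge1$, all accumulators succeed with probability $1-o(1)$. Assume that they do.

For a safe $c$ and $|x-c|\le\varrho_{j-1}$, the truncation error is at most $2B2^{-n_j}$ and the estimation error is at most $2\cdot2^{-n_j}$. Hence $|\widehat F_c(x)-F(x)|\le4B2^{-n_j}$.

By induction, some $c\in\mathcal C$ is within $\varrho_{j-1}$ of $x^\star$, so $x^\star$ is a valid choice in Step 2. By (6), every valid choice is within $8B2^{-n_j}/\mu\le\varrho_j/2$ of $x^\star$. Therefore $|c_j-x^\star|\le\varrho_j$, and the final error is at most $\lambda\varrho_r\le2^{-b}$. Pass $j$ uses $O(k_jn_j)=O(b_j^2/b_{j-1})=O(T)$ bits.

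If $\phi$ is an exponential polynomial, then $\phi(x+u)=\sum_{k=1}^dv_k(x)w_k(u)$ for a constant $d$ and continuous functions $v_k,w_k$. Run the algorithm with $r=1$, using this identity in place of (5). It needs only $d$ accumulators, each with $n=b+O(1)$. ∎

## V. Analysis of the Memory Requirement

### A. Characterization and Properties

The main result is that Algorithm 1 is optimal for every number of passes.

**Theorem 2.** *If $\phi$ has a power singularity, there is a constant $c>0$ such that, for all sufficiently large $b$ and all $r\ge1$,*

$$S_f(r,b)\ge c\,b^{1+1/(2^r-1)}.$$

**Corollary 1.** *If $\phi$ has a power singularity, there is a constant $A_0$ with the following property. For large $b$ and $A_0b\le S\le b^2$, the least number of passes that suffices with $S$ bits differs by at most $3$ from*

$$\log\log b-\log\log(S/b).$$

*In particular, for fixed $A\ge A_0$, accuracy $\epsilon$ with $A\log(1/\epsilon)$ bits takes $\log\log\log(1/\epsilon)+O(1)$ passes.*

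*Proof:* Let $A_0=\max\{2,C^2,1/c\}$ and $X=\log b/\log(S/b)\ge1$. By Theorem 2, the condition $2^r-1\ge X/2$ is necessary. By Theorem 1, the condition $2^r-1\ge2X$ is sufficient. ∎

The next theorem makes no assumption on singularities. Together with Theorem 1, it shows that if a bounded number of passes suffices with $O(b)$ bits, then so does one pass.

**Theorem 3.** *If $\phi$ is not an exponential polynomial, then for every fixed $r$, $S_f(r,b)/b\to\infty$ as $b\to\infty$.*

For most divergences in use, Definitions 1 and 2 exhaust the possibilities.

**Lemma 2.** *If $\ddot f$ is an algebraic function, then $\phi$ is an exponential polynomial or has a power singularity.*

*Proof:* Since $\dot\phi=1/\ddot f(\phi)$, the pair $(\phi,\dot\phi)$ satisfies a nontrivial polynomial equation with constant coefficients. By the theorem of Briot and Bouquet (see [19]), a solution of such an equation that is meromorphic in $\mathbb C$ is rational, rational in $e^{st}$ for some $s$, or elliptic. Hence, if $\phi$ is entire, it is a polynomial or a Laurent polynomial in $e^{st}$.

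Otherwise, let $t_0$ be a singular point on the circle of convergence of the Taylor series of $\phi$ at $0$. Let $\mathcal X$ be the compact Riemann surface of the algebraic function $\ddot f(w)$, and let $\omega=\ddot f(w)\,dw$. The pair $(\phi,1/\dot\phi)$ lifts to a holomorphic map $\pi$ from the disc of convergence to $\mathcal X$, with $\phi=w\circ\pi$ and $\pi^*\omega=dt$.

The image of the radius $[0,t_0)$ has finite $|\omega|$-length. The form $\omega$ has finitely many zeros and poles, and its poles are at infinite distance. The image therefore converges to a point that is not a pole. In a suitable local coordinate $\zeta$ at that point, $\omega=d(\zeta^p)$ for an integer $p\ge1$. Thus $\zeta(\pi(t))^p=t-t_0$ near the end of the radius.

Since $w$ is meromorphic in $\zeta$, the function $\phi$ is a convergent Laurent series in $(t-t_0)^{1/p}$ with finite principal part. Some exponent is not a nonnegative integer, because $t_0$ is singular. Grouping the exponents modulo one gives (1). ∎

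### B. Independence of the Translates

The lower bounds rest on a quantitative form of the linear independence of the translates of $\psi$. Fix $\sigma\in(0,\rho/2]$ so small that

$$2-\phi([-2\sigma,2\sigma])\subset\phi([-\rho/2,\rho/2]). \tag{7}$$

For distinct points $y_1,\dots,y_K\in[-\sigma,\sigma]$, define their *crowding* by

$$W=K+\max_p\sum_{l\ne p}\log\frac1{|y_p-y_l|}.$$

Let $0<\eta\le\sigma$, $\bar K\le\infty$ and $C_0\ge1$. The triple $(\eta,\bar K,C_0)$ is called *valid* if

$$\max_{|\tau|\le\sigma}|H(\tau)|\ge2^{-C_0W},\qquad H(t)\triangleq\sum_{p=1}^Kc_p\,\psi(t+y_p), \tag{8}$$

whenever $2\le K\le\bar K$, the $y_p\in[-\eta,\eta]$ are distinct, and the reals $c_p$ satisfy $\sum_p|c_p|=1$.

**Lemma 3.**

1. *If $\phi$ has a power singularity, then $(\eta,\infty,C_0)$ is valid for some $\eta$ and $C_0$.*
2. *If $\phi$ is not an exponential polynomial, then for every finite $\bar K$, the triple $(\eta,\bar K,2)$ is valid for some $\eta$ depending on $\bar K$.*

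*Proof:* Number the points so that $|c_K|\ge1/K$.

For the first statement, write $\psi(t_0+z)$ in the form (1), with $g_l(z)=\sum_kg_{l,k}z^k$. Let $\mathcal H$ be the contour $z=Re^{i\vartheta}$, $-\pi<\vartheta<\pi$. Watson's lemma for loop integrals [20, Chapter 4] gives, as $s\to+\infty$,

$$\Psi(s)\triangleq\frac1{2\pi i}\int_{\mathcal H}\psi(t_0+z)e^{sz}dz\ \sim\ \sum_{l,k}\frac{g_{l,k}}{\Gamma(-\gamma_l-k)}\,s^{-\gamma_l-k-1}.$$

The exponents are distinct, and the term with $(l,k)=(1,0)$ is nonzero. Hence $|\Psi(s)|\ge e^{-sR/8}$ for large $s$.

Take $\eta\le R/8$. For real $|y|\le\eta$, the contours $\mathcal H+y$ and $\mathcal H$ differ, in the slit disc, by two segments along the cut between $-R$ and $-R+y$. Cauchy's theorem gives, uniformly in $K$, the $y_p$ and the $c_p$,

$$\frac1{2\pi i}\int_{\mathcal H}H(t_0+z)e^{sz}dz=\Psi(s)E(s)+O(e^{-3sR/4}),\qquad E(s)\triangleq\sum_pc_pe^{-sy_p}. \tag{9}$$

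The sum $E$ is bounded from below by an elementary device from Turán's method [21]. Write $\prod_{l<K}(Y-e^{-y_l})=\sum_{k<K}e_kY^k$. Since $\eta\le1/2$, the coefficients satisfy $\sum_k|e_k|\le3^K$. For every $s_0>0$,

$$\sum_{k<K}e_kE(s_0+k)=c_Ke^{-s_0y_K}\prod_{l<K}(e^{-y_K}-e^{-y_l}).$$

Each factor of the product has modulus at least $|y_K-y_l|/2$. Therefore some $s\in[s_0,s_0+K]$ satisfies $|E(s)|\ge e^{-sR/8}2^{-4W}$.

Take $s_0=C_1W$, with $C_1$ a large constant. Then $|\Psi(s)E(s)|\ge e^{-sR/2}$, and the error in (9) is at most half of this. The left side of (9) has modulus at most $Re^{sR}\sup_{t_0+\mathcal H}|H|$. Since $s\le(C_1+1)W$, there is a constant $C_2$ with

$$\sup_{t_0+\mathcal H}|H|\ge2^{-C_2W}. \tag{10}$$

It remains to carry (10) back to the real interval. Cover the path of Definition 2 and the two halves of $t_0+\mathcal H$ by finite chains of small discs, on whose doubles the successive continuations of $\psi$ are holomorphic and bounded. If $\eta$ is smaller than all the radii, then $H$ continues along the same chains, with a bound independent of $K$, the $y_p$ and the $c_p$.

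Apply the two-constants theorem [22, Section 4.3] to the first disc, slit along a subinterval of $[-\sigma,\sigma]$. Then apply Hadamard's three-circle theorem along the chains. This gives constants $C_3$ and $\nu>0$ such that

$$\sup_{t_0+\mathcal H}|H|\le C_3\Big(\max_{|\tau|\le\sigma}|H(\tau)|\Big)^{\nu}.$$

Together with (10), this proves (8).

For the second statement, Newton's interpolation formula gives

$$H(\tau)=\sum_{p=1}^Kd_p\,\psi[\tau+y_1,\dots,\tau+y_p],\qquad d_K=c_K\prod_{l<K}(y_K-y_l),$$

where the $d_p$ do not depend on $\tau$ and $|d_K|\ge2^{-W}$. As $\eta\to0$, the divided differences converge uniformly to $\psi^{(p-1)}(\tau)/(p-1)!$. These limits are linearly independent on $[-\sigma,\sigma]$. Otherwise $\phi$ would solve a linear differential equation with constant coefficients, and would be an exponential polynomial.

Hence there is $c'>0$, depending on $\bar K$, such that $\max_{|\tau|\le\sigma}|H(\tau)|\ge c'2^{-W}$ for all small $\eta$. Since $2^{-W}\le2\eta$, it suffices to take $\eta\le c'/2$. ∎

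### C. Proof of Theorems 2 and 3

Both theorems follow from the next lemma, with different choices of parameters.

**Lemma 4.** *Let $(\eta,\bar K,C_0)$ be valid, let $D=200C_0$, and let $b$ exceed a constant depending only on $f,\lambda,\kappa$. Given a real $a_0\ge\log(1/\eta)$ and integers $k_0,\dots,k_{r-1}\ge2$, define $a_{j+1}=Dk_ja_j$. If the integer $S$ and these parameters satisfy*

$$k_0\cdots k_{r-1}\le\bar K,\qquad b/2\le S\le k_j^2a_j\quad(0\le j<r),\qquad a_r\le b/3,$$

*then $S_f(r,b)>S$.*

*Proof:* The hypotheses imply $a_0\ge1$, $a_1\ge\sqrt b$, $r\le\log b$, and $k_0\cdots k_{r-1}\le b$.

The argument has five parts. The first two define a random instance and the event that the algorithm locates the root too early. The third shows that if this event is likely, it occurs at all leaves of a tree of executions with substantial probability. The fourth shows that the memory is too small for that, and the fifth concludes.

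*Part 1: The random instance.* Let $\alpha_j=2^{-a_j}$, and let $\tau_1,\dots,\tau_b$ be the Chebyshev nodes of $[-\sigma,\sigma]$. Draw independently $\xi_0$ uniformly from $[-\eta/2,\eta/2]$, and $\xi_j$ uniformly from $[-\alpha_j,\alpha_j]^b$ for $1\le j\le r$.

The instance has $M=2rb$ equal weights. Its values $u_m$ are arranged in blocks, which are read in the order $r,r-1,\dots,0$:

- Block $j\ge1$ consists of the $b$ values $\tau_m+\xi_{j,m}$.
- Block $0$ consists of $rb$ copies of the real $v$ defined by $\phi(\xi_0+v)=2-\frac1b\sum_m\phi(\xi_0+\tau_m)$.

By (7), $v$ exists and all the values lie in $[-\rho,\rho]$. Thus $(b)$ holds.

Let $F_j$ and $x_j$ be the function $F$ and its root when $\xi_{j+1},\dots,\xi_r$ are replaced by zero. Then $x_j$ depends only on $\xi_0,\dots,\xi_j$, with $x_0=\xi_0$ and $x_r=x^\star$. By (3),

$$|x_i-x_j|\le\alpha_{j+1}\qquad(i>j). \tag{11}$$

Expanding block $i$ in the equation $F_i(x_i)=1$ and using (11) gives

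$$\frac1M\sum_{m=1}^b\xi_{i,m}\,\psi(x_{i-1}+\tau_m)=1-F_{i-1}(x_i)+O(\alpha_i^2). \tag{12}$$

By averaging over the seed, it suffices to show that a deterministic algorithm with $S$ bits succeeds on this instance with probability less than $2/3$.

*Part 2: Histories.* For $0\le j\le r$, the history $h_j$ consists of:

- the values $\xi_0,\dots,\xi_{j-1}$;
- the states at the ends of all blocks in passes $1,\dots,j$;
- if $j<r$, the states at the ends of blocks $r,\dots,j+1$ in pass $j+1$.

Each recorded transition between states constrains only the block that is read during it. Hence, given $h_j$, the variables $\xi_j,\dots,\xi_r$ are independent. Each has its original law, restricted to the values that produce its recorded transitions.

For $j\ge1$, let $\delta_j=\alpha_j^2$. Call a real $x$ *heavy* for $h_j$ if

$$\Pr(|x_j-x|\le\delta_j\mid h_j)>b^{-2}.$$

A set of heavy points with mutual distances above $2\delta_j$ has fewer than $b^2$ elements. The heavy points are therefore covered by $b^2$ intervals of length $4\delta_j$.

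Let $\mathcal E_i$ be the event that $i$ is the least index $j\ge1$ for which $x_j$ is heavy for $h_j$. Parts 3 and 4 prove that, for $1\le i\le r$,

$$\Pr(\mathcal E_i)\le2^{-i-3}+2/b. \tag{13}$$

*Part 3: A tree of executions.* Fix $i$ and write $\xi_{\ge i}=(\xi_i,\dots,\xi_r)$. Let

$$K_j=k_j\cdots k_{i-1},\qquad K_i=1,\qquad K=K_0,\qquad \delta_0=\eta\,2^{-i-4}/k_0 .$$

Draw $(h_0,\xi_{\ge i})$ and take $h_0$ as the top node of a tree. Give each node $h$ of depth $j<i$ exactly $k_j$ children, drawn independently from the law of $h_{j+1}$ given $h_j=h$ and $\xi_{\ge i}$. Each child determines a value of $x_j$, called its *label*. There are $K$ leaves, and each of them, together with $\xi_i$, determines whether $\mathcal E_i$ holds.

Call a subtree *separated* if any two children of any of its nodes of depth $j$ have labels more than $\delta_j$ apart. Call it *good* if it is separated and $\mathcal E_i$ holds at all its leaves.

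Let $\varepsilon_i=0$, let $\varepsilon_j=\varepsilon_{j+1}+k_jb^{-2}$ for $1\le j<i$, and let $\varepsilon_0=\varepsilon_1+2^{-i-3}$. For a node $h$ of depth $j$, let $p(h)$ be the probability of $\mathcal E_i$ and $G(h)$ the probability that its subtree is good, both given $h$ and $\xi_{\ge i}$. The claim is that

$$G(h)\ge(p(h)-\varepsilon_j)_+^{K_j}. \tag{14}$$

At the leaves, $G=p$. For $j<i$, generate the children and their subtrees one at a time, and suppose that the earlier subtrees are good. Say that the next child *collides* if its label is within $\delta_j$ of an earlier label.

If $j\ge1$, the earlier labels are not heavy for $h$, because $\mathcal E_i$ holds below them. By Part 2, the law of $x_j$ given $h$ is unchanged by conditioning on $\xi_{\ge i}$. A collision thus has probability at most $k_jb^{-2}$. If $j=0$, the label is uniform on an interval of length $\eta$, and a collision has probability at most $2k_0\delta_0/\eta=2^{-i-3}$. In both cases the bound is $\varepsilon_j-\varepsilon_{j+1}$.

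Let $h'$ be the next child, and let $\chi$ be the indicator that it does not collide. Since $\mathbb E[p(h')]=p(h)$, the induction hypothesis and Jensen's inequality give

$$\mathbb E[\chi\,G(h')]\ge\big(\mathbb E[\chi\,(p(h')-\varepsilon_{j+1})_+]\big)^{K_{j+1}}\ge(p(h)-\varepsilon_j)_+^{K_{j+1}}.$$

Multiplying over the $k_j$ children proves (14). Since $\varepsilon_0\le2^{-i-3}+1/b$, another application of Jensen's inequality yields

$$\Pr(\text{the tree is good})\ge\big(\Pr(\mathcal E_i)-2^{-i-3}-1/b\big)_+^{K}. \tag{15}$$

*Part 4: Good trees are rare.* A child of $h$ can be generated in two steps. First, draw $(\xi_0,\dots,\xi_{i-1})$ from its law given $h$, which does not involve $\xi_{\ge i}$. Second, run the algorithm from the last state in $h$ until the next history is complete.

This run reads block $i$ once if the child is not a leaf, and not at all if it is a leaf. Generating the top node also reads block $i$ once. The total number of readings is therefore the number $I\le2K/k_{i-1}$ of internal nodes.

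Consequently, the tree is a function of two objects. One is a random element $U$, independent of $\xi_i$, which comprises $\xi_{i+1},\dots,\xi_r$ and the randomness used for the draws. The other is the list $\mathbf s$ of the $I$ states in which the readings of block $i$ end. Since $SI\le2Kk_{i-1}a_{i-1}\le Ka_i/4$, there are at most $\alpha_i^{-K/4}$ such lists.

Fix $U$ and a list $\mathbf s$ that yields a separated tree. Let $y_1,\dots,y_K$ be the labels of its leaves. The next step bounds their crowding.

For every $j<i$, it holds that $\alpha_{j+1}\le\delta_j/4$. For $j\ge1$, this follows from $a_{j+1}\ge400a_j$. For $j=0$, it follows from $a_1/2\ge a_0+\log k_0+6$ and $a_1/2\ge\sqrt b/2\ge i$. By (11), all the $y_p$ lie in $[-\eta,\eta]$, and two leaves whose last common ancestor has depth $j$ have labels at least $\delta_j/2$ apart.

Fix a leaf, and note that $K_ja_j=a_iD^{j-i}$. The leaves that split from it at depth $j\ge1$ contribute at most $K_j(2a_j+1)\le3a_iD^{j-i}$ to the crowding.

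For depth zero, sort the children of the top node by label. Leaves below children that are $d$ places apart have labels at least $d\delta_0/2$ apart. Since $k_0!\ge(k_0/e)^{k_0}$, their contribution is at most

$$2K_1\sum_{d=1}^{k_0}\log\frac2{d\delta_0}\le2K(i+7+a_0)\le18\,i\,a_iD^{-i}.$$

Adding these contributions and $K\le a_iD^{-i}$ gives $W\le25a_i/D=a_i/(8C_0)$. By (8), every $H$ with $\sum_p|c_p|=1$ satisfies $\max_{|\tau|\le\sigma}|H(\tau)|\ge\alpha_i^{1/8}$.

The function $H$ is holomorphic and bounded by a constant for $|t|\le2\sigma$. On $[-\sigma,\sigma]$ it is therefore within $O(2^{-b})$ of a polynomial of degree $b-1$. The Lebesgue constant of the Chebyshev nodes is at most $b$, so

$$\alpha_i^{1/8}\le b\max_m|H(\tau_m)|+O(b2^{-b}).$$

Since $2^{-b/3}\le\alpha_i\le2^{-\sqrt b}$, it follows that $\max_m|H(\tau_m)|\ge\alpha_i^{1/4}$ for large $b$.

Thus all $K$ singular values of the $K\times b$ matrix $\mathbf A=(\psi(y_p+\tau_m))_{p,m}$ are at least $\alpha_i^{1/4}$. By the Cauchy–Binet formula, some $K\times K$ minor has modulus at least $(\alpha_i^{1/4}/\sqrt b)^K$. Conditioning on the coordinates of $\xi_i$ outside this minor shows that $\mathbf A\xi_i$ has density at most $(\sqrt b\,\alpha_i^{-5/4})^K$.

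Each leaf determines $F_{i-1}$, which is $O(1)$-Lipschitz on $[-\rho,\rho]$. It also determines $b^2$ intervals of length $4\alpha_i^2$ that cover its heavy points. By (12), if $\mathcal E_i$ holds at leaf $p$, then $(\mathbf A\xi_i)_p$ lies in a set of measure $O(Mb^2\alpha_i^2)$ that is fixed by $(U,\mathbf s)$. The probability over $\xi_i$ that this happens at every leaf is at most

$$\big(O(Mb^{5/2}\alpha_i^{3/4})\big)^K\le\alpha_i^{K/2}.$$

A union bound over $\mathbf s$, followed by averaging over $U$, gives

$$\Pr(\text{the tree is good})\le\alpha_i^{K/4}\le b^{-K}.$$

Together with (15), this proves (13).

*Part 5: The output.* The estimate $\hat x$ of $x_r$ is a function of $h_r$. Success requires $|\hat x-x_r|\le2^{-b}/\lambda$, and this bound is at most $\delta_r/2$ for large $b$.

If the interval of radius $\delta_r/2$ around $\hat x$ contains a point that is not heavy, then $x_r$ falls in it with conditional probability at most $b^{-2}$. Otherwise, success implies that $x_r$ is heavy, so some $\mathcal E_i$ occurs. By (13), the success probability is at most $b^{-2}+1/8+2r/b<2/3$. ∎

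*Proof of Theorem 2:* Take the valid triple $(\eta,\infty,C_0)$ of Lemma 3, and set $a_0=\log(1/\eta)$ and $S=S_f(r,b)$. By (4), $S\ge b/2$. Define recursively $k_j=\lceil\sqrt{S/a_j}\,\rceil+1$. The conclusion of Lemma 4 is false for this $S$, so $a_r>b/3$.

Let $i\le r$ be the least index with $a_i>b/3$, and let $V=9D^2S$. For $j<i$, it holds that $a_j\le S$. Hence $k_j\le3\sqrt{S/a_j}$ and $a_{j+1}\le\sqrt{Va_j}$. By induction,

$$b/3<a_i\le a_0V^{1-2^{-i}}\le a_0V^{1-2^{-r}}.$$

Therefore $S\ge(9Da_0)^{-2}\,b^{2^r/(2^r-1)}$. ∎

*Proof of Theorem 3:* Fix an integer $A\ge1$ and let $D=400$. For $j=r-1,\dots,0$, define

$$k_j=3AD^{r-j}k_{j+1}\cdots k_{r-1}.$$

Let $\bar K=k_0\cdots k_{r-1}$, and take a valid triple $(\eta,\bar K,2)$ from Lemma 3. None of these quantities depends on $b$.

Set $a_0=b/(3D^r\bar K)$, which exceeds $\log(1/\eta)$ for large $b$. Then $a_r=b/3$, and $k_j^2a_j=Ab$ for every $j<r$. Lemma 4 gives $S_f(r,b)>Ab$ for all large $b$. ∎

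### D. Discussion of Results

The following table covers all the smooth examples in [5].

| Regularizer | $\phi(t)$ | Power singularity | Order of $S_f(r,b)$ |
|---|---|---|---|
| Relative entropy | $e^t$ | none | $b$ |
| Pearson $\chi^2$ | $1+t/2$ | none | $b$ |
| Reverse relative entropy | $(1-t)^{-1}$ | $t_0=1$ | $b^{1+1/(2^r-1)}$ |
| Hellinger | $(1-t)^{-2}$ | $t_0=1$ | $b^{1+1/(2^r-1)}$ |
| Jensen–Shannon | $(2e^{-t}-1)^{-1}$ | $t_0=\ln2$ | $b^{1+1/(2^r-1)}$ |
| Jeffreys | inverse of $\ln w+1-1/w$ | $t_0=2+i\pi$ | $b^{1+1/(2^r-1)}$ |

In the last four rows, one, two and three passes require memory of order $b^2$, $b^{4/3}$ and $b^{8/7}$, respectively. For the Jeffreys divergence, continue $\dot f$ along the upper unit semicircle. The derivative $\ddot f(w)=(1+w)/w^2$ vanishes only at the endpoint $w=-1$, where the zero is simple. This gives a square-root branch point of $\phi$, so the cost is caused by a singularity off the real line.

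For the power divergence of order $\alpha\ne1$, the function is $\phi(t)=(1+(\alpha-1)t)^{1/(\alpha-1)}$. Within this family, the order of $S_f(r,b)$ is $b$ exactly when $\alpha\in\{1,2,\frac32,\frac43,\dots\}$. Theorem 2 applies to every other real $\alpha$.

The lower bounds use only uniform reference measures on at most $2b\log b$ models, and they remain valid if Assumption $(b)$ is dropped. The upper bounds use $(b)$. For a suitable $\kappa$, this assumption holds for all instances in the following cases:

- every $\lambda>0$, for the relative entropy and the Jeffreys divergence;
- $\lambda>1$, for the reverse relative entropy and the Hellinger divergence;
- $\lambda>1/\ln2$, for the Jensen–Shannon divergence.

The upper bounds do not cover solutions that vanish on some models, such as those of sparse attention [7], [8]. No uniformity is claimed as $\lambda\to0$ or $\kappa\to\infty$.

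Randomization serves only to remove the dependence on $M$. Deterministic rounding adds $O(\log M)$ bits to each of $O(\sqrt T)$ accumulators. Hence Theorem 1 holds deterministically whenever $\log M\le\sqrt b$.

## VI. Conclusions

The cost of normalizing the ERM-$f$DR solution is governed by the analytic continuation of $\dot f^{-1}$. If this function is an exponential polynomial, one pass with $O(b)$ bits gives $b$ bits of the normalization factor. For no other analytic regularizer does a bounded number of passes achieve this. If it has a pole or a branch point of power type, then $r$ passes require $\Theta(b^{1+1/(2^r-1)})$ bits, and a Taylor iteration whose order decreases from pass to pass attains the bound. With memory proportional to the length of the answer, the optimal number of passes for accuracy $\epsilon$ is then $\log\log\log(1/\epsilon)+O(1)$.
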